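# On the Semantics Shared by Logic Programs, Dialectical Frameworks and Argumentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normal logic programs and flat assumption-based frameworks have standard translations into Attacking Dialectical Frameworks ($\mathit{ADF}^+$s) and into Dung's frameworks. These translations preserve the complete, grounded, preferred and stable semantics, but they do not match $L$-stable with semi-stable models. For finite frameworks, we determine all the semantics that they preserve. Two frameworks are linked by a chain of these translations if and only if their *cores* are isomorphic, where the core of a program is the lattice of periodic points of its Gelfond–Lifschitz operator, together with that operator. A semantics is preserved if and only if it selects complete models by their position in the core.

Two limitations follow. If $\mathrm{NP}\neq\mathrm{RP}$, every preserved semantics with polynomial-time verification is a Boolean combination of the complete, grounded and stable semantics. If $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$, the grounded and preferred semantics are the only preserved ones that are universally defined, non-interfering, I-maximal and verifiable in coNP. Under the latter assumption, no preserved semantics verifiable in coNP is both non-interfering and backward compatible with stable models. We construct one with both properties whose verification is in $\Pi_2^p$.

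## 1 Introduction

The comparison of logic programming with formal argumentation has advanced one semantics at a time. Dung (1995) matched the stable and well-founded models of a Normal Logic Program (NLP) with the stable and grounded extensions of an Abstract Argumentation Framework (AAF). Wu et al. (2009) matched partial stable with complete models, and Caminada et al. (2015a) matched regular with preferred models. The last work also found an exception: $L$-stable models do not correspond to semi-stable ones. A similar exception separates AAFs from Assumption-Based Argumentation (ABA) (Caminada et al. 2015b).

Alcântara, Sá and Acosta-Guadarrama (2019) translated each program $P$ into an $\mathit{ADF}^+$ $\Xi(P)$ on the same atoms, and proved that all five semantics agree for $P$ and $\Xi(P)$. AAFs and flat ABA frameworks can also be read as $\mathit{ADF}^+$s. A single definition on $\mathit{ADF}^+$s therefore gives a semantics for all these formalisms, and we can ask the question behind the individual comparisons: *which semantics survive the translations?* In particular, is there a replacement for the $L$-stable and semi-stable semantics on which the formalisms agree?

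We answer both questions for finite frameworks and for the standard translations recalled in Section 2. We call a semantics *shared* if they preserve it.

- **A complete invariant.** Two frameworks are linked by translations exactly when their cores are isomorphic (Theorem 11). This classifies the shared semantics (Theorem 13). No complexity assumption is needed.
- **The tractable shared semantics.** If $\mathrm{NP}\neq\mathrm{RP}$, a shared semantics with polynomial-time verification can only ask whether a complete model is grounded and whether it is stable (Theorem 15).
- **A characterisation of two classical semantics.** If $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$, three standard postulates and coNP verification leave only the grounded and preferred semantics among the shared ones (Theorem 17).
- **The cost of repairing the exception.** A shared semantics can be non-interfering and backward compatible, as the $L$-stable semantics is, with verification in $\Pi_2^p$ (Theorem 19). Under the assumption just stated, coNP is impossible (Theorem 17).

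Section 2 fixes the formalisms and translations. Section 3 introduces cores, and Section 4 applies them to semantics. Sections 5 and 6 discuss related work and open questions. All proofs are in Appendix A.

## 2 Background

All frameworks, programs and lattices are finite. We write $RH$ for the composition $R\circ H$. Statements about preserving unions or intersections include the empty family.

### 2.1 Attacking Abstract Dialectical Frameworks

In an $\mathit{ADF}^+$, accepting more statements can never turn an acceptance condition from false to true. We disregard redundant links and collect the acceptance conditions into one map.

**Definition 1 ($\mathit{ADF}^+$; Alcântara et al. 2019).** An $\mathit{ADF}^+$ is a pair $D=(S,G)$, where $S$ is a set of statements and $G:2^S\to2^S$ is antitone. The set $G(X)$ consists of the statements whose acceptance condition holds when exactly $X$ is accepted.

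An AAF is the special case in which, for some attack relation on $S$, the set $G(X)$ consists of the arguments attacked by no member of $X$.

We write a 3-valued interpretation $v$ as a pair $(T_v,U_v)$ with $T_v\subseteq U_v$. Here $T_v$ contains the true statements and $U_v$ those that are not false. Since $G$ is antitone, the consensus operator of Brewka et al. (2013) is
$$\Gamma_D(T,U)=(G(U),G(T)).$$

**Definition 2 (Models).** An interpretation $v$ is a *complete* model of $D$ if $\Gamma_D(v)=v$. A complete model $v$ is

- *grounded* if $T_v$ is least among complete models;
- *preferred* if $T_v$ is maximal among complete models;
- *stable* if $T_v=U_v$;
- *$L$-stable* if $U_v\setminus T_v$ is minimal among complete models.

On AAFs, $L$-stable models are called *semi-stable*.

### 2.2 Normal Logic Programs

An NLP $P$ over a set $S$ of atoms consists of rules
$$a\leftarrow a_1,\dots,a_m,\mathtt{not}\ b_1,\dots,\mathtt{not}\ b_n.$$
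A *substatement* $r$ is such a rule together with substatements for $a_1,\dots,a_m$ in which that rule does not occur. Its conclusion $\mathtt{Conc}(r)$ is $a$. The set $\mathtt{Vul}(r)$ contains the atoms negated anywhere in $r$.

**Definition 3 (Translations of a program).** For a set $X$ of atoms and a set $Y$ of substatements, let
$$A(X)=\{r\mid \mathtt{Vul}(r)\cap X=\emptyset\},\qquad J(Y)=\{\mathtt{Conc}(r)\mid r\in Y\}.$$

- $\Xi(P)$ is the $\mathit{ADF}^+$ on $S$ with operator $JA$ (Alcântara et al. 2019).
- $\mathit{AF}(P)$ is the AAF on the substatements in which $r$ attacks $r'$ iff $\mathtt{Conc}(r)\in\mathtt{Vul}(r')$ (Wu et al. 2009; Caminada et al. 2015a). Its operator is $AJ$.

Interpretations pass from atoms to arguments by $(T,U)^\uparrow=(A(U),A(T))$, and back by $(T,U)^\downarrow=(J(T),J(U))$.

These are the usual conversions between conclusion labellings and argument labellings. The map $JA$ is the Gelfond–Lifschitz operator of $P$. Alcântara et al. (2019) proved that the partial stable, well-founded, regular, stable and $L$-stable models of $P$ are respectively the complete, grounded, preferred, stable and $L$-stable models of $\Xi(P)$.

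**Example 4.** The following program $P$ is essentially the counterexample of Caminada et al. (2015a):
$$a\leftarrow\mathtt{not}\ b\qquad b\leftarrow\mathtt{not}\ a\qquad e\leftarrow\mathtt{not}\ e,\mathtt{not}\ b\qquad c\leftarrow\mathtt{not}\ c\qquad c\leftarrow\mathtt{not}\ c,\mathtt{not}\ a.$$
The acceptance conditions of $\Xi(P)$ are $a[\neg b]$, $b[\neg a]$, $e[\neg e\wedge\neg b]$ and $c[\neg c]$. Written as sets of literals, its preferred models are $\{a,\neg b\}$ and $\{b,\neg a,\neg e\}$. Only the second is $L$-stable. In $\mathit{AF}(P)$ both become semi-stable, because the first decides the argument given by the last rule.

### 2.3 Assumption-Based Argumentation

A flat ABA framework $\mathcal B$ (Dung et al. 2009) has a set $S$ of assumptions, rules $q\leftarrow q_1,\dots,q_m$ whose heads are not assumptions, and a contrary $\overline s$ for each $s\in S$. Different assumptions may have the same contrary. An *argument* is a pair $(B,q)$ such that $q$ has a derivation using exactly the assumptions in $B$. The arguments $(\{s\},s)$ are called *trivial*.

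**Definition 5 (Translations of an ABA framework).** For a set $X$ of assumptions and a set $Y$ of arguments, let $M(X)$ be the set of arguments $(B,q)$ with $B\subseteq X$. Let $A(Y)$ be the set of assumptions whose contrary is concluded by no member of $Y$.

- $\Xi(\mathcal B)$ is the $\mathit{ADF}^+$ on $S$ with operator $AM$. It records the collective attacks among assumptions (cf. König et al. 2022).
- $\mathit{AF}(\mathcal B)$ is the AAF in which $(B,q)$ attacks $(B',q')$ iff $q$ is the contrary of a member of $B'$. Its operator is $MA$.

Interpretations pass from assumptions to arguments by $(T,U)^\wedge=(M(T),M(U))$.

## 3 Cores of Attacking Dialectical Frameworks

We now identify the information that the translations keep. It is convenient to allow lattices other than power sets.

**Definition 6 (Core).** A *system* is a pair $(L,G)$, where $L$ is a lattice and $G:L\to L$ is antitone. Its *core* is $(E,g)$, where
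$$E=\{x\in L\mid G^k(x)=x\text{ for some }k\geq1\}$$
carries the order of $L$, and $g$ is the restriction of $G$. An element $x\in E$ is *consistent* if $g^2(x)=x\leq g(x)$. The core of $D=(S,G)$ is that of $(2^S,G)$.

Choose an even $n>0$ such that $e=G^n$ is idempotent. Then $e$ is a monotone retraction of $L$ onto $E$. Hence $E$ is a lattice, with joins $e(x\vee y)$ and meets $e(x\wedge y)$. The map $g$ is a *dual automorphism*: it is antitone and has the antitone inverse $g^{n-1}$.

We also call any lattice with a dual automorphism a core. Isomorphisms of cores are order isomorphisms that commute with $g$.

For a program, $E$ is the union of its stable classes (Baral and Subrahmanian 1992). For any $D$, the map $v\mapsto T_v$ is a bijection from complete models to consistent elements. The grounded model corresponds to the bottom $\bot$ of $E$, preferred models to maximal consistent elements, and stable models to fixed points of $g$.

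**Example 7.** Let $C_n$ be the chain $0<\dots<n-1$ with $g(i)=n-1-i$. A single self-attacking argument has core $C_2$. A cycle of three attacks has an eight-element core, since its operator is bijective. Both frameworks have just one complete model, in which everything is undefined. So the core contains more information than the complete models.

In Example 4, the statements $a,b,e$ have as core the pentagon $N_5$. It consists of the chain $\emptyset\subset\{a\}\subset\{a,e\}\subset\{a,b,e\}$, which $g$ reverses, and the fixed point $\{b\}$. The core of a disjoint union is the product of the cores, so $\Xi(P)$ has core $N_5\times C_2$.

In both Definition 3 and Definition 5, the two operators have the same factors in opposite orders.

**Definition 8 (Swap).** Let $R:L'\to L$ be monotone and $H:L\to L'$ antitone. The systems $(L,RH)$ and $(L',HR)$ are said to *differ by a swap*.

**Proposition 9.** *The map $R$ restricts to an isomorphism from the core of $(L',HR)$ onto the core of $(L,RH)$.*

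**Definition 10 (Linked frameworks).** Let $\sim$ be the least equivalence relation on $\mathit{ADF}^+$s that contains renamings of statements and satisfies
$$\Xi(P)\sim\mathit{AF}(P),\qquad \Xi(\mathcal B)\sim\mathit{AF}(\mathcal B)$$
for all NLPs $P$ and flat ABA frameworks $\mathcal B$. If $D\sim D'$, we say that $D$ and $D'$ are *linked*.

By Proposition 9, each step of a linking chain induces an isomorphism of cores. It is given by $J$, by $M$, by a renaming, or by the inverse of one of these. Our first main result is the converse.

**Theorem 11.**

1. *Two finite $\mathit{ADF}^+$s are linked iff their cores are isomorphic.*
2. *Every isomorphism between their cores is induced by a linking chain.*
3. *Every finite lattice with a dual automorphism is isomorphic to the core of an AAF.*

In particular, it is decidable whether two frameworks are linked.

The proof has two parts. First, the translations generate every swap between power sets. Here we use that an acceptance condition can be written both as rules of a program and as attacks in an ABA framework. Second, swaps can remove the non-periodic elements of a lattice. One cannot simply pass to the image of $G$, since it need not be a lattice.

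## 4 Semantics Shared by Logic Programs and Argumentation

A *semantics* $\sigma$ assigns to every $\mathit{ADF}^+$ a set of interpretations, in a way that respects renaming. It applies to programs and ABA frameworks through $\Xi$. The next definition is the form of equivalence established for the classical semantics.

**Definition 12 (Shared semantics).** A semantics $\sigma$ is *shared* if

- for every NLP $P$, the maps $\uparrow$ and $\downarrow$ restrict to mutually inverse bijections between $\sigma(\Xi(P))$ and $\sigma(\mathit{AF}(P))$; and
- for every flat ABA framework $\mathcal B$, the map $v\mapsto v^\wedge$ restricts to a bijection from $\sigma(\Xi(\mathcal B))$ to $\sigma(\mathit{AF}(\mathcal B))$.

A *pointed core* $(E,x)$ is a core with a distinguished consistent element.

**Theorem 13.** *A semantics $\sigma$ is shared iff there is an isomorphism-closed class $\mathcal K$ of pointed cores such that, for every $D$ with core $E$,*
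$$\sigma(D)=\{v\mid v\text{ is a complete model of }D\text{ and }(E,T_v)\in\mathcal K\}.$$
*The class $\mathcal K$ is unique.*

When $(E,x)\in\mathcal K$, we say that $x$ is *selected in* $E$.

Theorem 13 gives uncountably many shared semantics. We next ask which of them have the complexity of the classical ones. *Verification* for $\sigma$ is the problem of deciding, given an AAF $F$ and an interpretation $v$, whether $v\in\sigma(F)$. A *subcore* is a subset of a core that contains $\bot$ and $\top$ and is closed under $\wedge$, $\vee$ and $g$.

**Proposition 14.** *Let $\sigma$ be shared, let $E'$ be a subcore of $E$, and let $x\in E'$ be consistent.*

1. *Suppose that $\mathrm{NP}\neq\mathrm{RP}$ and verification is in $\mathrm P$. Then $x$ is selected in $E$ iff it is selected in $E'$.*
2. *Suppose that $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$ and verification is in $\mathrm{coNP}$. If $x$ is selected in $E$, then it is selected in $E'$.*

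The assumption $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$ holds unless the polynomial hierarchy collapses (Yap 1983).

**Theorem 15.** *Assume $\mathrm{NP}\neq\mathrm{RP}$. Divide complete models into four types, according to whether they are grounded and whether they are stable. The shared semantics with verification in $\mathrm P$ are exactly the sixteen that select the models of a fixed set of types.*

Verification for the preferred and semi-stable semantics is in coNP. To study this level, we use postulates from Baroni and Giacomin (2007) and Caminada et al. (2012).

**Definition 16 (Postulates).** A semantics $\sigma$ is

- *universally defined* if $\sigma(D)\neq\emptyset$ for all $D$;
- *I-maximal* if $v,w\in\sigma(D)$ and $v\leq_i w$ imply $v=w$, where $v\leq_i w$ means $T_v\subseteq T_w$ and $U_w\subseteq U_v$;
- *non-interfering* if, for disjoint $D_1$ and $D_2$, restricting the members of $\sigma(D_1\sqcup D_2)$ to $D_1$ gives exactly $\sigma(D_1)$;
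- *backward compatible* if $\sigma(D)$ is the set of stable models whenever $D$ has one.

**Theorem 17.** *Assume $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$. Let $\sigma$ be a shared, non-interfering semantics with verification in $\mathrm{coNP}$.*

1. *If $\sigma$ is universally defined and I-maximal, then it is the grounded semantics or the preferred semantics.*
2. *$\sigma$ is not backward compatible.*

The grounded and preferred semantics do satisfy all the hypotheses of part 1. On programs, that part therefore characterises the well-founded and regular models.

The $L$-stable semantics satisfies all four postulates and has coNP verification. By part 2, its failure to be shared is a consequence of these properties, whatever notion of minimal undefinedness is used. One level higher in the polynomial hierarchy, the obstacle disappears.

**Definition 18 ($C$-stable).** For a consistent element $x$ of a core $E$, let
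$$\mathtt{Dec}(x)=\{z\in E\mid g^2(z)=z\text{ and }z\wedge g(x)\leq x\}.$$
A complete model $v$ is *$C$-stable* (core-stable) if $\mathtt{Dec}(T_v)$ is maximal under inclusion among complete models.

Intuitively, $\mathtt{Dec}(x)$ collects the elements that contain nothing left undefined by $x$, as measured inside the core.

**Theorem 19.** *The $C$-stable semantics is shared and satisfies all four postulates of Definition 16. Every $C$-stable model is preferred. Verification is in $\Pi_2^p$, both for AAFs and for NLPs.*

**Example 20.** In Example 4, the only $C$-stable model of $\Xi(P)$ is $\{b,\neg a,\neg e\}$. Indeed, $\{b\}$ is the only fixed point of $N_5$, and the self-attacking statement $c$ does not interfere. The corresponding labelling is the only $C$-stable model of $\mathit{AF}(P)$.

If $\mathrm P=\mathrm{NP}$, then $C$-stable models can be verified in polynomial time. So Theorems 15 and 17 cannot do without a complexity assumption.

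Non-interference is also needed in Theorem 17: consider the semantics that takes the stable models if there are any, and the preferred models otherwise. The complete semantics shows that part 1 needs I-maximality.

## 5 Related Works

### 5.1 Logic Programming and Argumentation

The closest results are those of Caminada et al. (2015a; 2015b), Caminada and Schulz (2017), and Alcântara et al. (2019). They prove or refute correspondences for particular semantics. The $L$-stable correspondence has been recovered by moving to richer frameworks (Alcântara et al. 2019; 2024) or to five-valued labellings (Sá and Alcântara 2021). Our theorems keep the translations fixed and range over all semantics.

Dvořák and Woltran (2011) take the opposite approach, designing a translation for each pair of semantics. Our negative results do not rule out such purpose-built translations. They do remain valid if further translations must be respected in addition to the standard ones.

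Stable classes are due to Baral and Subrahmanian (1992). Trinh et al. (2026) relate them to partial stable, regular and $L$-stable models. Theorem 11 shows that their members, with the order and the operator, form a complete invariant of the translations.

### 5.2 Shift Equivalence

Swaps are the order-theoretic form of the elementary equivalences of Williams (1973). Their transitive closure is called *strong shift equivalence*. For non-negative integer matrices it is strictly finer than *shift equivalence* (Kim and Roush 1999). Akin et al. (2024) classify Boolean matrices up to the coarser relation.

Proposition 9 is an instance of a known property of eventual images (Leinster 2022, Corollary 3.3). Its converse is easy for arbitrary maps on finite sets. Analogous transformations of unrestricted Boolean circuits are studied as retiming and resynthesis (Jiang and Brayton 2006). In our setting every intermediate object must remain a lattice with an antitone map.

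### 5.3 Proof Techniques

We use the doubling of a lattice element (Day 1970), a pasting construction in the style of Greechie (1971), and the isolation theorem of Valiant and Vazirani (1986). Theorem 15 is in the spirit of the Rice-like theorems for automata networks of Gamard et al. (2021).

## 6 Conclusions and Future Works

On finite frameworks, the standard translations among NLPs, flat ABA frameworks, $\mathit{ADF}^+$s and AAFs preserve exactly the core. Under the stated complexity assumptions, this explains why the comparisons keep arriving at the same few semantics. It also shows that a shared semantics with the postulates of the $L$-stable one exists, but cannot be verified in coNP.

Several questions remain. Our linking chains may pass through very large frameworks, and we do not know the complexity of deciding $D\sim D'$. We have not determined whether $C$-stable verification is $\Pi_2^p$-complete. It would also be useful to classify the shared, non-interfering semantics in coNP without assuming I-maximality.

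## References

Akin, E., Mrozek, M., Przybylski, M., and Wiseman, J. 2024. A complete invariant for shift equivalence for Boolean matrices and finite relations. arXiv:2405.16243.

Alcântara, J., Cordeiro, R., and Sá, S. 2024. On the equivalence between logic programming and SETAF. arXiv:2407.05538.

Alcântara, J., Sá, S., and Acosta-Guadarrama, J. 2019. On the equivalence between abstract dialectical frameworks and logic programs. *Theory and Practice of Logic Programming 19*. arXiv:1907.09548.

Baral, C. and Subrahmanian, V. S. 1992. Stable and extension class theory for logic programs and default logics. *Journal of Automated Reasoning 8*.

Baroni, P. and Giacomin, M. 2007. On principle-based evaluation of extension-based argumentation semantics. *Artificial Intelligence 171*.

Brewka, G., Ellmauthaler, S., Strass, H., Wallner, J. P., and Woltran, S. 2013. Abstract dialectical frameworks revisited. In *IJCAI*.

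Caminada, M., Carnielli, W., and Dunne, P. 2012. Semi-stable semantics. *Journal of Logic and Computation 22*.

Caminada, M., Sá, S., Alcântara, J., and Dvořák, W. 2015a. On the equivalence between logic programming semantics and argumentation semantics. *International Journal of Approximate Reasoning 58*.

Caminada, M., Sá, S., Alcântara, J., and Dvořák, W. 2015b. On the difference between assumption-based argumentation and abstract argumentation. *IfCoLog Journal of Logics and their Applications*.

Caminada, M. and Schulz, C. 2017. On the equivalence between assumption-based argumentation and logic programming. *Journal of Artificial Intelligence Research 60*.

Day, A. 1970. A simple solution to the word problem for lattices. *Canadian Mathematical Bulletin 13*.

Dung, P. M. 1995. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and $n$-person games. *Artificial Intelligence 77*.

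Dung, P. M., Kowalski, R., and Toni, F. 2009. Assumption-based argumentation. In *Argumentation in Artificial Intelligence*. Springer.

Dvořák, W. and Woltran, S. 2011. On the intertranslatability of argumentation semantics. *Journal of Artificial Intelligence Research 41*.

Erdős, P. and Sachs, H. 1963. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg, Math.-Natur. Reihe 12*.

Gamard, G., Guillon, P., Perrot, K., and Theyssier, G. 2021. Rice-like theorems for automata networks. In *STACS*.

Greechie, R. 1971. Orthomodular lattices admitting no states. *Journal of Combinatorial Theory, Series A 10*.

Jiang, J.-H. R. and Brayton, R. 2006. Retiming and resynthesis: a complexity perspective. *IEEE Transactions on Computer-Aided Design 25*.

Kim, K. H. and Roush, F. 1999. The Williams conjecture is false for irreducible subshifts. *Annals of Mathematics 149*.

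König, M., Rapberger, A., and Ulbricht, M. 2022. Just a matter of perspective. In *COMMA*.

Leinster, T. 2022. The eventual image. arXiv:2210.00302.

Sá, S. and Alcântara, J. 2021. An abstract argumentation and logic programming comparison based on 5-valued labellings. In *ECSQARU*.

Trinh, V.-G., Soliman, S., Fages, F., and Benhamou, B. 2026. On the trap space semantics of normal logic programs. arXiv:2601.03842.

Valiant, L. and Vazirani, V. 1986. NP is as easy as detecting unique solutions. *Theoretical Computer Science 47*.

Williams, R. F. 1973. Classification of subshifts of finite type. *Annals of Mathematics 98*.

Wu, Y., Caminada, M., and Gabbay, D. 2009. Complete extensions in argumentation coincide with 3-valued stable models in logic programming. *Studia Logica 93*.

Yap, C. K. 1983. Some consequences of non-uniform conditions on uniform classes. *Theoretical Computer Science 26*.

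## Appendix A Proofs of Theorems

### A.1 Theorems and Proofs from Section 3

**Proof of Proposition 9.** Since $R(HR)=(RH)R$, the map $R$ commutes with the operators and sends periodic points to periodic points. The same holds for $H$. On the cores, $RH=g$ and $HR=g'$ are bijections. So $R$ is a bijection between the cores, and its inverse $(g')^{-1}H$ is monotone. ∎

In an AAF, write $\mathit{Att}(b)$ for the set of attackers of $b$. A *sink* is an argument that attacks nothing. We write $\mathtt{not}\ V$ for the rule body that negates all atoms in $V$.

**Lemma A.1.** *An AAF $F$ on $S$ is linked to the result of each of these operations:*

- *(a) deleting one of two distinct arguments with the same attackers and the same targets;*
- *(b) deleting a sink;*
- *(c) merging arguments with the same attackers. Precisely, let $\pi:S\to S'$ be onto, with $\mathit{Att}$ constant on each fibre. The result is the AAF on $S'$ with the attacks $(\pi a,\pi b)$ for $a\in\mathit{Att}(b)$.*

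*Proof.* (a) Let $a,a'$ be the two arguments and $d$ a fresh atom. Over $(S\setminus\{a'\})\cup\{d\}$, let $P$ have the rules $b\leftarrow\mathtt{not}\,(\mathit{Att}(b)\setminus\{a'\})$ for $b\in S\setminus\{a'\}$. Obtain $P'$ by adding a copy of the rule for $a$ with the extra literal $\mathtt{not}\ d$. The new rule is subsumed, so $\Xi(P')=\Xi(P)$. Since $d$ has no rule, $\mathit{AF}(P')\cong F$ and $\mathit{AF}(P)\cong F-a'$.

From now on in this lemma and the next, programs have only negative bodies and ABA rules have only assumptions in their bodies. By (a), we may repeat a rule and count each occurrence as a separate argument.

(b) Write $F+o$ for $F$ with a new isolated argument $o$. Let $\mathcal B_F$ have assumptions $S$, distinct fresh contraries, and the rules $\overline b\leftarrow a$ for $a\in\mathit{Att}(b)$. Then $\Xi(\mathcal B_F)=F$. Adding a fact with a fresh head leaves $\Xi$ unchanged and adds an isolated argument to $\mathit{AF}(\mathcal B_F)$. Hence
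$$F\sim\mathit{AF}(\mathcal B_F)+o\cong\mathit{AF}(\mathcal B_{F+o})\sim F+o.$$

Now let $a$ be a sink. Over $(S\setminus\{a\})\cup\{o\}$, take the rules $b\leftarrow\mathtt{not}\ \mathit{Att}(b)$ for $b\in S\setminus\{a\}$, the fact $o$, and the rule $o\leftarrow\mathtt{not}\ \mathit{Att}(a)$. This program $P$ has $\mathit{AF}(P)\cong F+o$ and $\Xi(P)=(F-a)+o$. Thus $F\sim F-a$.

(c) Let $I$ be the set of pairs $(a,t)\in S\times S'$ such that $a$ attacks the members of $\pi^{-1}(t)$. Take fresh sentences $q_t$ for $t\in S'$, and define two frameworks.

- $\mathcal B_1$ has assumptions $S$, contraries $\overline b=q_{\pi b}$, and a rule $q_t\leftarrow a$ for each $(a,t)\in I$.
- $\mathcal B_2$ has assumptions $S'$, contraries $\overline t=q_t$, and a rule $q_t\leftarrow\pi a$ for each $(a,t)\in I$.

Then $\Xi(\mathcal B_1)=F$, and $\Xi(\mathcal B_2)$ is the merged AAF. In each $\mathit{AF}(\mathcal B_i)$ the trivial arguments are sinks. Deleting them by (b) leaves the same AAF on $I$, in which $(a,t)$ attacks $(a',t')$ iff $t=\pi a'$. ∎

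**Lemma A.2.** *Two $\mathit{ADF}^+$s that differ by a swap are linked.*

*Proof.* We identify an $\mathit{ADF}^+$ with its operator. In this proof, maps named $J$ preserve unions, maps named $M$ preserve intersections, and maps named $A$ turn unions into intersections.

*Step 1: $JA\sim AJ$ for $A:2^S\to2^I$ and $J:2^I\to2^S$.* There are sets $V_i$ with $A(X)=\{i\mid V_i\cap X=\emptyset\}$. Let $P$ have a rule $s\leftarrow\mathtt{not}\ V_i$ for each pair $(i,s)$ with $s\in J(\{i\})$. Then $\Xi(P)=JA$.

In $\mathit{AF}(P)$, arguments with the same $i$ have the same attackers. After merging them, $i$ attacks $i'$ iff $J(\{i\})$ meets $V_{i'}$. This is the AAF $AJ$ without those $i$ for which $J(\{i\})=\emptyset$. They are sinks, so Lemma A.1 gives the claim.

*Step 2: $AM\sim MA$ for $M:2^S\to2^I$ and $A:2^I\to2^S$.* There are sets $B_i$ and $V_s$ with $M(X)=\{i\mid B_i\subseteq X\}$ and $A(Y)=\{s\mid V_s\cap Y=\emptyset\}$. Let $\mathcal B$ have assumptions $S$, distinct fresh contraries, and a rule $\overline s\leftarrow B_i$ for each pair $(i,s)$ with $i\in V_s$. Then $\Xi(\mathcal B)=AM$.

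In $\mathit{AF}(\mathcal B)$, delete the trivial arguments and merge those with the same $i$. Now $i$ attacks $i'$ iff $i\in V_s$ for some $s\in B_{i'}$. This is $MA$ without those $i$ that lie in no $V_s$, which are again sinks.

*Step 3: arbitrary swaps.* Let $H:2^S\to2^{S'}$ be antitone. Using the subsets $Z$ of $S$ as intermediate indices, the identities
$$H(X)=\bigcup_{Z\supseteq X}H(Z)=\bigcap_{Z\subseteq X}H(Z)$$
give factorisations $H=J_0A_0=A_1M_1$. Here $A_0(X)=\{Z\mid X\subseteq Z\}$ and $M_1(X)=\{Z\mid Z\subseteq X\}$. For any $J,M:2^{S'}\to2^S$, Steps 1 and 2 give
$$JH=(JJ_0)A_0\sim A_0JJ_0\sim J_0(A_0J)=HJ,$$
$$HM=A_1(M_1M)\sim M_1MA_1\sim(MA_1)M_1=MH.$$

Finally, a monotone $R$ satisfies $R(X)=\bigcup_{Z\subseteq X}R(Z)$, so it factors as $JM$ through a power set. The two displayed relations hold for every antitone map between power sets. Therefore $RH=J(MH)\sim M(HJ)\sim HJM=HR$. ∎

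Write $\approx$ for the equivalence relation on systems generated by swaps.

**Lemma A.3.** *Let $G,G'$ be antitone maps on $L$ that agree except at $p$, with $G'(p)\leq G(p)$. If $p$ is periodic for neither map, then $(L,G)\approx(L,G')$.*

*Proof.* The *height* of $p$ is the largest $k$ such that $p\in G^k(L)$. It is finite because $p$ is not periodic. We use induction on the height, for all lattices at once.

Form $\widetilde L$ by replacing $p$ with two elements $p_0<p_1$, each compared with the other elements as $p$ was. This is a lattice. Incomparable elements keep their join and meet, with $p$ read as $p_0$ for a join and as $p_1$ for a meet.

Let $R_i:L\to\widetilde L$ send $p$ to $p_i$ and fix everything else. Define $H:\widetilde L\to L$ by $H(p_0)=G(p)$, $H(p_1)=G'(p)$, and $H=G$ elsewhere. Then $H$ is antitone, $HR_0=G$ and $HR_1=G'$. It remains to prove $(\widetilde L,R_0H)\approx(\widetilde L,R_1H)$.

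These two maps differ exactly on $Z=G^{-1}(p)=(G')^{-1}(p)$, which does not contain $p$. There they take the values $p_0$ and $p_1$. If $Z$ is empty, we are done. Otherwise change the values from $p_0$ to $p_1$ one at a time, always at a minimal unchanged element of $Z$. Every intermediate map $K$ is antitone, because the changed elements form a down-set of $Z$.

The $G$-orbit of $G(p)$ and the $G'$-orbit of $G'(p)$ avoid $p$, so they also avoid $Z$. They are therefore the $K$-orbits of $K(p_0)$ and $K(p_1)$. Thus no $q\in Z$ is reachable from $p_0$ or $p_1$ under $K$. In particular, $q$ is not $K$-periodic.

A $K$-path ending in $q$ avoids $p_0$ and $p_1$. It is therefore a $G$-path, and it extends by one step to $p$. So the height of $q$ under $K$ is smaller than that of $p$ under $G$. The induction hypothesis applies to every single change. ∎

**Lemma A.4.** *Every system is $\approx$-equivalent to its core.*

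*Proof.* We show that a system $(L,G)$ with a non-periodic point is equivalent to a system on a smaller lattice. Repeating this gives a system in which all points are periodic. By Proposition 9 it is isomorphic to the original core, and isomorphic systems differ by a swap.

Let $e=G^n$ be idempotent, with $n>0$ even. There is an $x$ with $e(x)\neq x$. Reversing the orders of all lattices preserves swaps, so we may assume $x\not\leq e(x)$. Then some join-irreducible $j\leq x$ satisfies $j\not\leq e(x)$, and hence $j\not\leq e(j)$. It follows that
$$j\not\leq G^{2k}(j)\quad\text{for all }k\geq1,\tag{1}$$
since otherwise monotonicity would give $j\leq G^{2kn}(j)=e(j)$. In particular, $j$ is not periodic.

Let $j_*$ be the unique lower cover of $j$. We claim that $G^k(j_*)\neq j$ for all $k\geq1$. Suppose that $G^k(j_*)=j$.

- If $k$ is even, then $G^k(j)\geq G^k(j_*)=j$, contrary to (1).
- If $k$ is odd, then $G^k(j)\leq G^k(j_*)=j$. Since $j$ is not periodic, $G^k(j)\leq j_*$. Applying $G^k$ gives $G^{2k}(j)\geq j$, contrary to (1).

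So the orbits of $j$ and $j_*$, including their starting points, avoid $Z=G^{-1}(j)$.

Change the values on $Z$ from $j$ to $j_*$ one at a time, always at a maximal unchanged element. Each intermediate map is antitone, because every element strictly below $j$ is at most $j_*$. The orbits of $j$ and $j_*$ are unaffected, so no element of $Z$ is periodic at any stage. By Lemma A.3, $(L,G)\approx(L,G')$ for a map $G'$ whose image avoids $j$.

The set $L'=L\setminus\{j\}$ contains $\bot$ and is closed under joins, so it is a lattice. Let $R$ be its inclusion in $L$, and let $H$ be $G'$ regarded as a map into $L'$. The corresponding swap takes $(L,G')$ to a system on $L'$. ∎

**Proof of Theorem 11.** For a lattice $L$, define $\iota:L\to2^L$ and $\rho:2^L\to L$ by $\iota(x)=\{y\mid y\leq x\}$ and $\rho(X)=\bigvee X$. Then $\rho\iota$ is the identity. To a system $(L,G)$ associate the $\mathit{ADF}^+$ with statements $L$ and operator $\widehat G=\iota G\rho$. It differs from $(L,G)$ by a swap, with $R=\iota$ and $H=G\rho$.

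For a core $(E,g)$ we have $\widehat g(X)=\bigcap_{a\in X}\iota(g(a))$. This is the AAF $F_E$ on $E$ in which $a$ attacks $b$ iff $b\not\leq g(a)$. By Proposition 9, $\iota$ is an isomorphism from $E$ onto the core of $F_E$. This proves part 3.

If $(L,RH)$ and $(L',HR)$ differ by a swap, then so do their associated $\mathit{ADF}^+$s:
$$\widehat{RH}=(\iota R\rho')(\iota'H\rho),\qquad\widehat{HR}=(\iota'H\rho)(\iota R\rho').$$
Let $D=(S,G)$ have core $E$. Lemma A.2 links $D$ to the $\mathit{ADF}^+$ with operator $\widehat G$. Lemmas A.4 and A.2 link the latter to $F_E$. Frameworks with isomorphic cores are therefore linked. Proposition 9 gives the converse, which proves part 1.

For part 2, let $\theta$ be an isomorphism from the core $E$ of $D$ to the core of $D'$. Choose chains from $D$ and $D'$ to $F_E$, inducing isomorphisms $\alpha$ and $\alpha'$. Then $\alpha'\theta\alpha^{-1}$ is an automorphism of the core of $F_E$. It has the form $\iota(x)\mapsto\iota(\eta(x))$ for an automorphism $\eta$ of $(E,g)$. The map $\eta$ renames $F_E$ onto itself and induces this automorphism. The first chain, followed by this renaming and the reverse of the second chain, induces $\theta$. ∎

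### A.2 Theorems and Proofs from Section 4

**Proof of Theorem 13.** Definition 3 gives
$$(v^\uparrow)^\downarrow=\Gamma_{\Xi(P)}(v),\qquad(w^\downarrow)^\uparrow=\Gamma_{\mathit{AF}(P)}(w).$$
On complete models, $\downarrow$ is the bijection given by the core isomorphism $J$, and the second identity shows that $\uparrow$ is its inverse. Likewise, $v\mapsto v^\wedge$ is the bijection of complete models given by the core isomorphism $M$. So every isomorphism-closed class $\mathcal K$ defines a shared semantics.

Conversely, let $\sigma$ be shared. Every $D=(S,G)$ equals $\Xi(P)$ for the program with rules $s\leftarrow\mathtt{not}\,(S\setminus Z)$, where $Z\subseteq S$ and $s\in G(Z)$. For $v\in\sigma(D)$ we have $v=(v^\uparrow)^\downarrow=\Gamma_D(v)$, so $v$ is complete.

By the first paragraph, the isomorphism induced by each translation or renaming preserves membership in $\sigma$ in both directions. By Theorem 11(2), so does every isomorphism between cores of $\mathit{ADF}^+$s. We may therefore take $\mathcal K$ to be the isomorphism closure of the pairs $(E,T_v)$, where $E$ is the core of some $D$ and $v\in\sigma(D)$. Uniqueness follows from Theorem 11(3). ∎

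The next lemma makes the difference between a core and a subcore depend on a satisfying assignment.

**Lemma A.5.** *Fix a core $E$, a subcore $E'$ and a consistent $x\in E'$. From a 3-CNF $\psi$ one can compute in polynomial time an AAF $F_\psi$ and an interpretation $v_\psi$ with the following property. If $\psi$ has at most one model, then $v_\psi$ is complete, and the core of $F_\psi$ pointed at $T_{v_\psi}$ is isomorphic to $(E,x)$ when $\psi$ is satisfiable and to $(E',x)$ when it is not.*

*Proof.* We may assume that $\psi$ has at least one variable, has no empty clause, and contains the clause $p\vee\neg p$ for each variable $p$. Let $\mathit{Lit}$ be the set of its literals.

Suppose that $\psi$ has at most one model. If it has one, let $W$ be the set of literals true in it, and put $E^*=E$. Otherwise put $W=\emptyset$ and $E^*=E'$. For $y\in E$, let $\lfloor y\rfloor$ be the greatest element of $E'$ below $y$, and $\lceil y\rceil$ the least one above $y$.

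*An operator with core $E^*$.* Put $S=E\times\mathit{Lit}$. For $X\subseteq S$ and $c\in E$, let $X_c=\{\ell\mid(c,\ell)\in X\}$. Call $c$ *good* if $X_c$ meets every clause, and *clashing* if $X_c$ contains two complementary literals. If $c$ is good and not clashing, then $\psi$ is satisfiable and $X_c=W$. Define monotone maps $\delta:2^S\to E^*$ and $\varepsilon:E^*\to2^S$ by
$$\delta(X)=\bigvee\{c\mid c\text{ is good}\}\vee\bigvee\{\lceil c\rceil\mid c\text{ is clashing}\},$$
$$\varepsilon(y)=\{(a,\ell)\mid a\leq\lfloor y\rfloor,\text{ or both }a\leq y\text{ and }\ell\in W\}.$$
If $\psi$ is unsatisfiable, every good element is clashing, so $\delta$ does take its values in $E'$.

For $X=\varepsilon(y)$, the element $y$ is good, every good element is below $y$, and every clashing element is below $\lfloor y\rfloor$. Thus $\delta\varepsilon$ is the identity. By Proposition 9, $\varepsilon$ is an isomorphism from $E^*$ onto the core of $G=\varepsilon g\delta$.

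*A description of $G$ that does not use $W$.* We claim that, for $b\in E$, we have $(g(b),\ell)\notin G(X)$ iff some $c\in E$ satisfies one of the following:

- (i) $c$ is good and $c\not\leq b$;
- (ii) $c$ is clashing and $c\not\leq\lfloor b\rfloor$;
- (iii) $c$ is good, $c\not\leq\lfloor b\rfloor$, and $X_c$ contains the complement of $\ell$.

Put $y=\delta(X)$. The inequality $g(b)\leq\lfloor g(y)\rfloor$ holds iff some element of $E'$ lies above $y$ and below $b$. Hence
$$(g(b),\ell)\in G(X)\iff y\leq\lfloor b\rfloor,\text{ or both }y\leq b\text{ and }\ell\in W.\tag{2}$$
Some $c$ satisfies (i) or (ii) exactly when $y\not\leq b$. In that case the claim follows from (2).

Otherwise $y\leq b$, and $\lceil c\rceil\leq\lfloor b\rfloor$ for every clashing $c$. So $y\not\leq\lfloor b\rfloor$ iff some good $c$ has $c\not\leq\lfloor b\rfloor$. Any such $c$ is not clashing, so $X_c=W$ is a total assignment. It contains the complement of $\ell$ iff $\ell\notin W$. The right side of (2) therefore fails exactly when some $c$ satisfies (iii). This proves the claim.

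*A small AAF.* Extend $S$ to $S'$ by adding a new element $(c,\kappa)$ for each $c\in E$ and each clause $\kappa$. Put
$$J(X)=X\cup\{(c,\kappa)\mid X_c\text{ meets }\kappa\}.$$
Define $H:2^{S'}\to2^S$ by the exclusion conditions (i)–(iii), now calling $c$ good in $Y$ if $(c,\kappa)\in Y$ for all $\kappa$. Then $G=HJ$.

For each $s\in S$, conditions (i)–(iii) give a list of $O(|\psi|)$ subsets of $S'$ such that $s\notin H(Y)$ iff $Y$ includes a member of the list. Moreover, $(c,\kappa)\notin JH(Y)$ iff $(c,\ell)\notin H(Y)$ for each of the at most three literals $\ell\in\kappa$. Taking unions of one member from each of their lists gives a list of polynomial length for $(c,\kappa)$.

Let $\mathcal B$ have assumptions $S'$, distinct fresh contraries, and a rule $\overline s\leftarrow B$ for each $B$ in the list of $s$. Then $\Xi(\mathcal B)$ has operator $JH$. Put $F_\psi=\mathit{AF}(\mathcal B)$, and let $M$ be its map from Definition 5. This AAF has at most one argument for each rule and each assumption. By Proposition 9, $MJ\varepsilon$ is an isomorphism from $E^*$ onto its core.

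Finally, put $v_\psi=(MJ\varepsilon(x),MJ\varepsilon(g(x)))$. For $y\in E'$ we have $\varepsilon(y)=\{a\mid a\leq y\}\times\mathit{Lit}$. So neither $F_\psi$ nor $v_\psi$ requires knowledge of $W$, and their construction runs in polynomial time on every $\psi$. ∎

**Proof of Proposition 14.** Valiant and Vazirani (1986) give a randomised polynomial-time map from CNFs to formulas with two properties. Unsatisfiable inputs always have unsatisfiable outputs. A satisfiable input has an output with exactly one model with at least inverse-polynomial probability. By the usual parsimonious conversion, we may take the outputs to be 3-CNFs.

(1) Suppose that $x$ is selected in exactly one of $E$ and $E'$. By Theorem 13 and Lemma A.5, testing $v_\psi\in\sigma(F_\psi)$ distinguishes unsatisfiable formulas from uniquely satisfiable ones in polynomial time. Composing this test with the randomised map gives $\mathrm{NP}=\mathrm{RP}$.

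(2) Suppose that $x$ is selected in $E$ but not in $E'$. Then $\Lambda=\{\psi\mid v_\psi\notin\sigma(F_\psi)\}$ is in NP. It contains all unsatisfiable 3-CNFs and no uniquely satisfiable one.

Run the randomised map independently polynomially many times. By a union bound, for each input length there is one choice of random bits under which every satisfiable input has at least one uniquely satisfiable output. With these bits as advice, an input is unsatisfiable iff all its outputs lie in $\Lambda$. Hence $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, which is equivalent to $\mathrm{NP}\subseteq\mathrm{coNP/poly}$. ∎

**Proof of Theorem 15.** For consistent $x$, the chain $\{\bot,x,g(x),\top\}$ is a subcore. Pointed at $x$, its isomorphism type depends only on whether $x=\bot$ and whether $x=g(x)$. By Proposition 14(1), selection depends only on these two facts.

Conversely, each set of types defines a shared semantics by Theorem 13. Completeness, groundedness and stability can all be checked in polynomial time. The four types occur in $C_1,\dots,C_4$, so the sixteen semantics are distinct. ∎

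For Theorem 17, we paste copies of a core so that every maximal consistent element plays a prescribed role in some copy.

**Lemma A.6.** *Let $E$ be a core whose maximal consistent elements $y_1,\dots,y_k$ all satisfy $\bot<y_i<g(y_i)$. There is a core $Q$ that is a union of subcores $E_c$, each a copy of $E$, such that every $y_i$ of every copy is the element $y_1$ of some copy.*

*Proof.* We first observe that, for $i\neq j$,
$$\text{no element of }\{y_i,g(y_i)\}\text{ is below an element of }\{y_j,g(y_j)\}.\tag{3}$$
Otherwise $y_i\leq g(y_j)$, and hence $y_j\leq g(y_i)$. Then $y_i\vee y_j\leq g(y_i)\wedge g(y_j)=g(y_i\vee y_j)$. Since $g^2$ fixes $y_i\vee y_j$, this element would be consistent, contrary to maximality.

*Construction.* Take a finite $k$-regular bipartite graph with no cycle of length at most 8. For $k=1$, use a single edge. For $k\geq2$, there are $k$-regular graphs of arbitrarily large girth (Erdős and Sachs 1963), and we take a bipartite double cover. By Kőnig's theorem, its edges have a proper colouring with $1,\dots,k$. Call the vertices on one side *indices* and those on the other *joints*.

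Take a copy $E_c$ of $E$ for each index $c$. Identify all bottoms, and identify all tops. For each joint $u$, introduce two elements $u^-$ and $u^+$. If the edge $cu$ has colour $i$, identify the elements $y_i$ and $g(y_i)$ of $E_c$ with $u^-$ and $u^+$. Let $Q$ be the resulting set, and let $\leq$ be the transitive closure of the orders of the copies.

The maps $g$ agree on identified elements. Every joint has an edge of colour 1, which gives the last assertion of the lemma. It remains to show that $Q$ is a lattice and that the copies are sublattices.

*The order.* Call an element *proper* if it is neither $\bot$ nor $\top$. Consider a sequence of inequalities between proper elements, each holding in one copy. An unidentified element lies in just one copy, so we may assume that all intermediate elements are identified ones. By (3), all identified elements of the sequence belong to one joint. Thus, for proper $a\in E_c$ and $b\in E_d$, we have $a\leq b$ iff

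- $c=d$ and $a\leq b$ in $E_c$; or
- $c\neq d$, they have a common neighbour $u$, and some $z\in\{u^-,u^+\}$ satisfies $a\leq z$ in $E_c$ and $z\leq b$ in $E_d$.

Distinct indices have at most one common neighbour. It follows that $\leq$ is antisymmetric and that each copy keeps its order.

Each copy also keeps its joins. Suppose that proper elements $a,b\in E_c$ lie below a proper $p\in E_d$, with $d\neq c$. Both inequalities pass through the chain $\{u^-,u^+\}$ of the common neighbour. The larger of the two intermediate elements is above the join of $a$ and $b$ in $E_c$, and it is below $p$. Meets are dual.

*The lattice property.* First consider two lattices pasted along a common chain $C$ that contains their bottoms and tops. As above, two elements of the same lattice keep their join. For $a$ in one lattice and $b$ in the other, let $a^C$ and $b^C$ be the least elements of $C$ above them, say with $a^C\leq b^C$. An upper bound of $a,b$ in the lattice of $b$ is above $a^C\vee b$. An upper bound in the lattice of $a$ is above $b^C\geq a^C\vee b$. So $a^C\vee b$ is their join, and the pasting is a lattice.

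A finite bounded poset is a lattice if, whenever $a,b\leq p,q$, some $z$ satisfies $a,b\leq z\leq p,q$. To check this in $Q$, we may assume that the four elements are proper. Choose a copy containing each of them. Each of the four inequalities is witnessed by a path of length at most 2 in the graph. The union of these paths is connected and has at most 8 edges, so it is a tree.

Paste the copies of this tree along its edges only. This adds one copy at a time along a chain $\{\bot,u^-,u^+,\top\}$, so it gives a lattice in which the four inequalities hold. That lattice maps monotonically into $Q$, and the image of $a\vee b$ is the required $z$. ∎

**Proof of Theorem 17.** By Theorem 11(3), every core below is the core of an AAF. By Proposition 14(2), a selected element remains selected in every subcore that contains it. Non-interference gives the following rule.

($*$) If $x_2$ is the only element selected in $E_2$, then the elements selected in $E_1\times E_2$ are exactly the pairs $(x_1,x_2)$ with $x_1$ selected in $E_1$.

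*Part 1.* The consistent elements of $C_4$ are $0$ and $1$. By universal definedness and I-maximality, exactly one of them is selected.

Suppose it is $0$. If some $x\neq\bot$ were selected in a core $E$, then $(x,0)$ would be selected in $E\times C_4$. The subcore $\bot<(x,0)<(g(x),3)<\top$ would then show that $1$ is selected in $C_4$. So only bottoms are selected. By universal definedness, $\sigma$ is the grounded semantics.

Suppose instead that it is $1$. By ($*$), $(1,1)$ is selected in $C_4\times C_4$. The subcore
$$(0,0)<(0,1)<(1,1)<(2,2)<(3,2)<(3,3)$$
shows that $2$ is selected in $C_6$. If some $x$ selected in $E$ were strictly below a consistent $y$, the subcore
$$\bot<(x,1)<(y,1)<(g(y),2)<(g(x),2)<\top$$
of $E\times C_4$ would show that $1$ is also selected in $C_6$. This contradicts I-maximality. Hence only maximal consistent elements are ever selected.

Now let $x$ be any maximal consistent element of any core $E$. The maximal consistent elements of $E\times C_4$ have second coordinate $1$, so Lemma A.6 applies to it with $y_1=(x,1)$. Some $z$ is selected in the resulting core $Q$. It is maximal consistent in $Q$, and hence in any copy that contains it. So $z$ is the element $(x,1)$ of some copy. It follows that $(x,1)$ is selected in $E\times C_4$, and by ($*$) that $x$ is selected in $E$. Thus $\sigma$ is the preferred semantics.

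*Part 2.* Suppose that $\sigma$ is backward compatible. Take $D_1$ with a stable model. For every disjoint $D_2$, non-interference gives first $\sigma(D_1\sqcup D_2)\neq\emptyset$ and then $\sigma(D_2)\neq\emptyset$. So $\sigma$ is universally defined, and $0$ is the only element selected in $C_2$.

The consistent elements of the pentagon $N_5$ of Example 7 are $\emptyset$, $\{a\}$ and $\{b\}$. By backward compatibility, only $\{b\}$ is selected. By ($*$), neither $\bot$ nor $(\{a\},0)$ is selected in $N_5\times C_2$.

The only other consistent element of $N_5\times C_2$ is $(\{b\},0)$. Apply Lemma A.6 with $y_1=(\{a\},0)$ and $y_2=(\{b\},0)$. Every consistent element of $Q$ is either $\bot$ or the element $y_1$ of some copy. It is therefore unselected in some subcore that contains it, and hence unselected in $Q$. This contradicts universal definedness. ∎

**Proof of Theorem 19.** The definition refers only to the pointed core, so the semantics is shared by Theorem 13. It is universally defined because the set of complete models is finite and non-empty.

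Let $x<y$ be consistent. Since $g(y)\leq g(x)$, we have $\mathtt{Dec}(x)\subseteq\mathtt{Dec}(y)$. The inclusion is strict: $y\in\mathtt{Dec}(y)$, whereas $y\wedge g(x)=y\not\leq x$. So $C$-stable models are preferred, which also gives I-maximality.

If $g(x)=x$, then $\mathtt{Dec}(x)$ contains every fixed point of $g^2$. Conversely, if it contains all of them, then it contains $g(x)$, and so $g(x)=x$. This proves backward compatibility.

In a product of cores, $\mathtt{Dec}(x_1,x_2)=\mathtt{Dec}(x_1)\times\mathtt{Dec}(x_2)$, and both factors contain $\bot$. The product is therefore maximal iff both factors are. Together with universal definedness, this proves non-interference.

For an AAF or an NLP, $G$ is computable in polynomial time. Let $Y$ and $Z$ be fixed points of $G^2$. Iterating $G^2$ from $Y\cap Z$ gives a decreasing sequence, which reaches their meet in the core within $|S|$ steps. So membership in $\mathtt{Dec}(T)$ can be decided in polynomial time.

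A complete model with true set $T$ fails to be $C$-stable iff there exist a consistent $T'$ and a set $Z\in\mathtt{Dec}(T')\setminus\mathtt{Dec}(T)$ such that every member of $\mathtt{Dec}(T)$ lies in $\mathtt{Dec}(T')$. This is a $\Sigma_2^p$ condition, so verification is in $\Pi_2^p$. ∎
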